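# Exact Tensor Completion by Tensor Factorization from a Random Start

Claude

*Autonomous unpublished manuscript*

***Abstract*—The TCTF method of Zhou, Lu, Lin and Zhang completes a 3-way tensor by alternating between imputation and least squares on two t-product factors. It starts from Gaussian factors of overestimated rank and reuses one set of observations. Its known guarantee is that accumulation points are Karush-Kuhn-Tucker (KKT) points. We prove that it finds the true tensor. For every incoherent $n\times n\times n_3$ tensor, the error decays linearly from the random start once $n\cdot\mathrm{poly}(\mu,\hat r,n_3,\log n)$ entries are observed, where $\mu$ is the incoherence and $\hat r$ is the initial rank. The condition number plays no role. If the nonzero singular values within each Fourier slice are nearly equal and the rank is overestimated by a logarithmic amount, then $nn_3\cdot\mathrm{poly}(\mu,\hat r,\log(nn_3))$ entries suffice, for every $n_3$. This covers tubal rank one and the Gaussian product model. In both cases a rank-decreasing rule identifies the multi-rank, and the iterates then converge exactly. The results concern small sampling rates, and extend to larger ones when the imputation is damped.**

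***Index Terms*—Tensor completion, tensor factorization, random initialization, rank estimation.**

## I. Introduction

The t-product [2] turns a 3-way tensor into a family of matrices, its Fourier slices. A tensor has low tubal rank when all these matrices have low rank. Such a tensor can be completed by minimizing the tensor nuclear norm [3], and exact recovery from random entries is known for this convex program [4], [5]. The cost is a full tensor SVD in every iteration.

Zhou *et al.* [1] avoided this cost by solving

$$\min_{X,Y,F}\ \tfrac12\|X*Y-F\|_F^2\quad\text{s.t.}\quad P_\Omega(F-M)=0 \tag{1}$$

one variable at a time. For matrices their method, TCTF, is the basic LMaFit iteration [6]. They drew Gaussian factors whose width exceeded the true rank, decreased the rank during the run, and observed exact recovery. They proved that the accumulation points of a bounded run are KKT points.

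A KKT point need not be close to $M$. When the width exceeds the tubal rank, even a global minimizer need not be: changing one unobserved entry of $M$ raises the tubal rank by at most one and leaves the loss at zero. An explanation of the observed recovery must therefore follow the trajectory. That trajectory starts almost orthogonal to $M$, passes near saddle points, and depends on the observations at every step. Moreover, entrywise sampling couples all the Fourier slices.

This paper gives such an explanation. Our contributions are as follows.

1. We prove linear decay of the true error from a Gaussian start of ordinary size, for any incoherent tensor and any width at least the tubal rank (Theorem 1). No regularizer, projection or fresh sample is used.
2. For tensors whose Fourier slices each have a flat spectrum, we make the sampling rate depend on $n_3$ only through logarithms (Theorem 2). This includes cubic tensors from the random model of [1].
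3. We prove that a rank-decreasing rule finds the whole multi-rank, and that the resulting algorithm converges to $M$ (Theorem 3).

## II. Notations and Preliminaries

### A. Notations

Let $M\in\mathbb R^{n_1\times n_2\times n_3}$ be nonzero. Put $n=\min(n_1,n_2)$ and $N=(n_1+n_2)n_3$. For a tensor $A$, let $A^{(\omega)}$, $\omega\in\mathbb Z_{n_3}$, be the frontal slices of its unnormalized DFT along the third mode. "Slice" always means such a Fourier slice.

The t-product, written from now on by juxtaposition, acts slice by slice [2]. So do the adjoint $A^*$ and the pseudo-inverse $A^\dagger$. We set

$$\|A\|=\max_\omega\|A^{(\omega)}\|,\qquad \|A\|_F^2=\sum_\omega\|A^{(\omega)}\|_F^2,$$

and use the associated real inner product. The singular values of $A$ are those of all its slices, pooled, and $\sigma_{\min}(A)$ is the smallest nonzero one. We write $P_A=AA^\dagger$, $Q_A=A^\dagger A$ and $P^\perp=I-P$. The symbol $\circ$ denotes the entrywise product in the original domain.

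### B. Basic Knowledge

**Definition 1 (Ranks).** The multi-rank of $M$ is the vector of $r_\omega=\operatorname{rank}M^{(\omega)}$, and its tubal rank is $r=\max_\omega r_\omega$. We write $M=U_*\Sigma V_*^*$ for the slice-wise compact SVD, and $\kappa=\|M\|/\sigma_{\min}(M)$.

**Definition 2 (Incoherence).** $M$ is $\mu$-incoherent if, in every slice, the diagonal entries of $P_M$ are at most $\mu r/n_1$ and those of $Q_M$ are at most $\mu r/n_2$.

The usual definition averages over slices. It implies ours with $\mu$ multiplied by $n_3$, which is harmless in Theorem 1. Each entry belongs to $\Omega$ independently with probability $p$.

## III. Recovery Guarantees for Tensor Factorization

### A. Formulation

Fix a width $\hat r\ge r$, a scale $s>0$ and a weight $\lambda\in(0,1]$. Draw real tensors $X_0$ and $Y_0$, of sizes $n_1\times\hat r\times n_3$ and $\hat r\times n_2\times n_3$. Their entries are independent centered Gaussians of variances $s/(n_1n_3)$ and $s/(n_2n_3)$, independent of $\Omega$. With $Z_k=X_kY_k$, iterate

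$$F_k=Z_k+\lambda P_\Omega(M-Z_k),\qquad X_{k+1}=F_kY_k^\dagger,\qquad Y_{k+1}=X_{k+1}^\dagger F_k. \tag{2}$$

For $\lambda=1$ these are the updates of [1]. We draw the factors in the original domain, rather than slice by slice, so that the iterates are real.

Put $h=\lambda p$. Throughout, $C$ is a sufficiently large absolute constant and $K$ is any number such that

$$K\ge\max\{2,\ \mu,\ \hat r,\ \log N,\ \|M\|/s\},\qquad p\ge\frac{K^C}{n},\qquad \frac1N\le h\le K^{-C}. \tag{3}$$

Standard normal factors correspond to $s=n_3\sqrt{n_1n_2}$. In that case $\|M\|/s$ is at most the largest entry of $M$ in absolute value.

### B. Convergence Analysis

**Theorem 1.** *Assume (3) and $n_3\le K$. With probability at least $1-N^{-10}$, for all $0\le k\le K/h$, every slice of $Z_k$ has rank $\hat r$ and*

$$\|Z_k-M\|\le K^6s(1-h)^k,\qquad \sigma_{\min}(Z_k)\ge\tfrac12s(1-h)^k. \tag{4}$$

The next theorem removes the restriction on $n_3$.

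**Theorem 2.** *Assume (3) and $\hat r\ge r+\log N$. Suppose that the nonzero singular values of each $M^{(\omega)}$ lie in an interval $[\sigma_\omega,(1+K^{-C/3})\sigma_\omega]$. Then the conclusion of Theorem 1 holds for every $n_3$.*

The levels $\sigma_\omega$ and ranks $r_\omega$ may vary arbitrarily between slices, so the spectral condition is automatic at tubal rank one. It also holds with high probability for a t-product of two standard Gaussian tensors, the model tested in [1]. There $\mu=O(\log N)$, and all nonzero singular values equal $n_3\sqrt{n_1n_2}\,(1+O(\sqrt{(r+\log N)/n}))$. The sample size $K^C\max(n_1,n_2)n_3$ is then within a factor $\mathrm{poly}(\hat r,\log N)$ of the number of degrees of freedom.

**Complexity analysis.** For $\varepsilon\ge2K^6e^{-K}$, the error falls to $\varepsilon s$ in $O(h^{-1}\log(K/\varepsilon))$ iterations. If some $r_\omega<\hat r$, then $\|Z_k-M\|\ge\sigma_{\min}(Z_k)$, so the rate $1-h$ is exact.

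Both proofs use a norm in which the sampling error is small for all inputs at once. For Theorem 1 we then show that any delay near a saddle expands the volume of a family of trajectories. The family cannot fold, so long delays are unlikely. For Theorem 2 we attach parities to the norm, which shows that the other slices cannot destroy the small initial overlap of a given slice with $M$. The proofs are in the supplementary material below.

### C. Rank Estimation

We use the following rule, with a threshold $\tau$. Before each iteration, sort the nonzero singular values of $Z_k$. If the largest quotient $\sigma_l/\sigma_{l+1}$ is at least $\tau$, keep the first $l$ components and refactor each slice at its new rank.

**Theorem 3.** *Assume the hypotheses of Theorem 1 or of Theorem 2. Let $\tau\ge N^3\kappa$ and $K\ge2\log(\tau s/\sigma_{\min}(M))$. With probability at least $1-N^{-10}$, the rule acts at most once, the final multi-rank is that of $M$, and*

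$$\|Z_k-M\|\le Ns(1-0.9h)^k\qquad\text{for all }k\ge0 .$$

Thus the condition number enters the sample size for exact recovery only through its logarithm. The rule follows [1], [6] in pooling the slices and testing consecutive quotients. It differs from the rule of [1] in using the singular values of the product, in its test statistic and larger threshold, and in cutting at the gap rather than at 95% of the energy.

### D. Differences from Prior Work

1. *Carefully initialized methods.* Tubal-Alt-Min [7] uses a spectral start, sample splitting and a smoothing step. For matrices, [8] analyzes unregularized gradient descent from a spectral start, and [9], [10] reach nearly optimal and optimal sample sizes with multiscale spectral procedures. These methods are given the rank. Their sample bounds, and those of [4], [5], have much smaller exponents than ours, but they do not apply to (2) from a random start.
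2. *Uninformed starts in completion.* Kim and Chung [11] treat symmetric matrices of rank one. Ma and Fattahi [12] allow an overestimated rank for positive semidefinite matrices. They need a small start that is well aligned with the target, and their sample size is polynomial in $\kappa$. Landscape results such as [13] use an incoherence regularizer.
3. *Full observation and sensing.* Hou, Li and Zhang [14] study the noiseless Riemannian flow that underlies (2), in the positive semidefinite case. Beyond rank one they make assumptions on the trajectory. Random starts for fully observed factorization are studied in [15], [16]. The tubal results [17]–[19] assume a restricted isometry property, which entry sampling lacks.

We borrow several ideas. The split into symmetric and skew parts follows [15], and the rank-one equations in Section D are a reparametrization of those in [14]. Moment bounds for expansions in the mask go back to [20]; see also [10], and [21] for tree expansions. Random signs were used to control small overlaps in [22]. Comparing volume expansion with probability is classical in dynamics [23]. To our knowledge, Theorems 1–3 are the first recovery guarantees for randomly initialized TCTF or LMaFit.

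## IV. Conclusion

We showed that tensor factorization from a Gaussian start of overestimated rank recovers both the tensor and its multi-rank. Three limitations remain. The exponent $C$ is large and has not been optimized. Without damping we require $p\le K^{-C}$, so the constant sampling rates in the experiments of [1] are not covered. Finally, we treat arbitrary spectra and arbitrary $n_3$ separately, but not together.

## Supplementary Material

We write $A\lesssim B$ or $A=O^*(B)$ for a bound by $K^cB$, where $c$ is absolute and independent of $C$. The constant $C$ is chosen last. Since $K\ge\log n\ge C\log K$, the number $K$ exceeds any absolute constant that we need. Put

$$q=1-h,\quad a_k=sq^k,\quad k_*=\lfloor K/h\rfloor\le N^2,\quad L=K^6,$$
$$\rho=(np)^{-1/2},\quad \epsilon=K^{-C/3},\quad \eta=\epsilon^{1/2}.$$

Then $O^*(\rho+h+n^{-1/2})\le\epsilon$. "In units of $a$" means that $M$ and the iterates are divided by $a$. No one-step estimate below uses a bound on $\|M\|$ in these units.

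### A. One Iteration and Its Linearization

Let $\Xi=p^{-1}\mathbf 1_\Omega-1$. For an iterate $Z$ put $P=P_Z$, $Q=Q_Z$ and

$$E=M-Z,\quad H=\Xi\circ E,\quad \tilde Z=Z+h(E+H)Q,\quad \tilde P=P_{\tilde Z}.$$

If the factors have full rank, the next iterate is $Z'=\tilde PF=\tilde Z+h\tilde P(E+H)Q^\perp$. The multi-rank is preserved when $\|\tilde Z-Z\|<\sigma_{\min}(Z)$, which will always hold. Rearranging gives

$$Z'-M=q(Z-M)-hW(Z)+h\mathcal E(Z), \tag{5}$$

where

$$W(Z)=P^\perp MQ^\perp=P^\perp EQ^\perp,\qquad \mathcal E(Z)=HQ+\tilde PHQ^\perp+(\tilde P-P)EQ^\perp .$$

With $P,Q,E,W$ evaluated at a tensor $z$, define the real-linear maps

$$\mathcal H\Delta=z^{\dagger*}\Delta^*W+W\Delta^*z^{\dagger*},\qquad \mathcal N\Delta=P^\perp(\Delta z^\dagger E+Ez^\dagger\Delta)Q^\perp,$$

and $\mathcal D_z=\mathcal H+\mathcal N-\mathcal N^*$. They do not depend on the units. In each slice,

$$\langle\Delta,\mathcal D_z\Delta\rangle=2\langle(P^\perp\Delta Q)z^\dagger(P\Delta Q^\perp),W\rangle\le\|W\|\,\|z^\dagger\|\,\|\Delta\|_F^2. \tag{6}$$

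**Lemma 1.** *Let $|\cdot|$ be a norm with $\|A\|\le|A|=|A^*|$ and $|AB|\lesssim|A||B|$. Suppose that $P_z$, $Q_z$, $z^\dagger$ and $M-z$ have norm $O^*(1)$. Let $Z_1,Z_2$ have the multi-rank of $z$, with $|Z_i-z|\le\delta\le\epsilon^{1/4}$. Then $P_{Z_i}-P_z$, $Q_{Z_i}-Q_z$ and $Z_i^\dagger-z^\dagger$ have norm $O^*(|Z_i-z|)$. Moreover, for $\Delta=Z_1-Z_2$,*

$$|P_z^\perp\Delta Q_z^\perp|+|W(Z_1)-W(Z_2)+\mathcal D_z\Delta|\lesssim\delta|\Delta|. \tag{7}$$

*Proof.* Write $P=P_z$. For $Z=Z_i$ let $S=I+(Z-z)z^\dagger$. Then $Zz^\dagger=SP$, and by equality of ranks $Z$ and $SP$ have the same range. Hence

$$P_Z=SP(PS^*SP+P^\perp)^{-1}PS^*,\qquad Z^\dagger=Q_Zz^\dagger S^{-1}P_Z, \tag{8}$$

with a symmetric formula for $Q_Z$. Neumann series give the first claim.

Next use the identities $P_2^\perp\Delta Q_1^\perp=0$ and

$$P_1-P_2=P_2^\perp\Delta Z_1^\dagger+(P_1^\perp\Delta Z_2^\dagger)^*, \tag{9}$$
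$$W(Z_1)-W(Z_2)=-(P_1-P_2)E_1Q_1^\perp-P_2^\perp E_2(Q_1-Q_2).$$

The first bounds $P_z^\perp\Delta Q_z^\perp$, and hence $\mathcal N^*\Delta$. Insert (9) and its analogue for $Q$ into the last identity, and replace each coefficient by its value at $z$. The result is $-(\mathcal H+\mathcal N)\Delta+O^*(\delta|\Delta|)$. ∎

In both proofs we choose tensors $U_0,V_0$ whose slices have $\hat r$ orthonormal columns, orthogonal to $U_*,V_*$ respectively. The *core* of a slice is its $2\times2$ block matrix in the bases $[U_*,U_0]$ and $[V_*,V_0]$. The core of $M$ is $\operatorname{diag}(\Sigma,0)$.

Let $\mathcal S$ be the space of real tensors whose slices are Hermitian on the core and vanish elsewhere. We identify such slices with their cores. Write $\Delta=\Delta_++\Delta_-$ with $\Delta_+\in\mathcal S$ and $\Delta_-\perp\mathcal S$. Let $\mathcal P\subset\mathcal S$ consist of the tensors whose slices are positive semidefinite of rank $\hat r$. For $w\in\mathcal P$ put

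$$T_w=\{\Delta\in\mathcal S:P_w^\perp\Delta Q_w^\perp=0\}.$$

Its dimension $d$ does not depend on $w$.

**Lemma 2.** *For $w\in\mathcal P$, the map $\mathcal D_w$ preserves $\mathcal S$ and $\mathcal S^\perp$. Its quadratic form is nonnegative on $\mathcal S$ and nonpositive on $\mathcal S^\perp$. The trace of this form on $T_w$ is*

$$\Phi(w)=\sum_\omega\operatorname{tr}W(w)^{(\omega)}\cdot\operatorname{tr}(w^\dagger)^{(\omega)} .$$

*Proof.* The map preserves the core and its complement, and on the core it commutes with taking adjoints. By (6), the form in a slice is $2\operatorname{Re}\operatorname{tr}(W\Delta w^\dagger\Delta)$, which depends only on the core of $\Delta$. Since $W,w^\dagger\succeq0$, it is nonnegative for Hermitian cores and nonpositive for skew-Hermitian ones.

The form vanishes when $\Delta=P_w\Delta Q_w$. Let $x$ be a unit eigenvector of $w$ in its range, and $y$ a unit eigenvector of $W$ in $\ker w$. The Rayleigh quotient of $xy^*+yx^*$ is $(x^*w^\dagger x)(y^*Wy)$. For a pair of conjugate slices, $\mathrm i(xy^*-yx^*)$ contributes the same amount. Summing over these directions gives $\Phi$. ∎

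### B. A Norm in Which the Sampling Error Is Small

A *left vector* is a family $x=(x^{(\omega)})_\omega$ in $\mathbb C^{n_1}$. We put $|x|_\infty=\sqrt{n_1}\max_{i,\omega}|x^{(\omega)}_i|$ and let $\|x\|_2$ be the Euclidean norm of the whole array. Right vectors are defined with $n_2$. Products are slice-wise, so $xy^*$ is a tensor and $y^*z$ is a *multiplier*, that is, a scalar function of $\omega$.

Fix at most $e^{K^2}$ vectors with $|x|_\infty\le1$, called *generators*, each marked even or odd.

- Even generators are deterministic. They include all coordinate vectors, scaled to have $|x|_\infty=1$.
- Odd generators are deterministic arrays multiplied entrywise by random signs. There is one sign for each side, index $i$ and pair $\{\pm\omega\}$. The signs are uniform, independent of each other and independent of $\Omega$.

Also fix deterministic multipliers $n^{-1/2}\le\alpha_0\le\dots\le\alpha_{k_*}\le1$, symmetric under $\omega\mapsto-\omega$. *Expressions* are built from generators by the following operations.

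- **(O1)** $\alpha_kx$. Its parity is opposite to that of $x$.
- **(O2)** $\rho^{-1}(\Xi\circ xy^*)z$ or $\rho^{-1}(\Xi\circ xy^*)^*z$, where $x,y$ have equal parity. It has the parity of $z$.
- **(O3)** $x(y^*z)$, where $y,z$ have equal parity. It has the parity of $x$.
- **(O4)** $x(y^*z)/\alpha_k$, where $y,z$ have different parities and level at most $k$. It has the parity of $x$.

The *level* of an expression is the largest index of an $\alpha$ in it, or zero if there is none. Its *size* $j$ is the number of operations, and its *weight* is $K^{51j}$.

**Lemma 3.** *With probability at least $1-N^{-11}$, every expression $f$ has $|f|_\infty$ at most its weight.*

*Proof.* Put $J=\lceil2\log_2N\rceil$. First let $f$ have size $1\le j\le3J$. We bound the $m$-th absolute moment of one normalized coordinate of $f$, for an even $m\in[K^3,2K^3]$.

*Expansion.* With all vectors scaled as in $|\cdot|_\infty$, the first operation in (O2) reads

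$$\sqrt{np}\ \frac1{n_3}\sum_\theta\frac1{n_2}\sum_l\Xi^{(\theta)}_{il}\,x_i^{(\omega-\theta)}\,\overline{y_l^{(\omega-\theta)}}\,z_l^{(\omega)} .$$

We draw it as an edge from a vertex labeled $i$ to a new vertex labeled $l$. Each (O3) or (O4) also averages over a new label, which we draw as the root of a new component. The moment is thus a sum over the labels and edge frequencies of a forest with at most $T=m(j+1)\le K^5$ vertices. The $m$ outermost components have a common fixed root label.

*The mask.* Distinct tubes of $\Xi$ are independent. The joint cumulant of $t$ Fourier coefficients of one tube is $n_3c_t\mathbf 1\{\sum\pm\theta=0\}$. Here $c_t$ is the $t$-th cumulant of one entry, so $c_1=0$ and $|c_t|\le t^tp^{1-t}$.

Expand in cumulants. This partitions the edges into blocks of size at least two, and the edges of a block carry the same pair of labels. For a fixed partition, the powers of $n_3$ and the constraints turn the sum over frequencies into an average. We may therefore fix the frequencies.

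Now expose the labels one component at a time, from the roots outward. The first edge of a block has a free endpoint, with total averaging weight one. Each later edge has a determined endpoint and contributes at most $1/n$. A block of size $t$ thus contributes at most $t^t(np)^{t/2-(t-1)}\le t^t$.

*The factors $1/\alpha_k$.* Take an expression evaluated at frequency $\omega$. In its root component, count the odd generators and the operations (O1) that are evaluated at $\pm\vartheta$. By induction on the expression, this count is odd exactly when the expression is odd and $\omega=\pm\vartheta$. So the count at $\pm\vartheta$ is odd in a component opened by (O4) at frequency $\vartheta$.

If that count includes an operation (O1), its factor cancels $1/\alpha_k(\vartheta)$ by the level condition. Otherwise call the component *unbalanced*. It costs at most $\sqrt n$, and the expectation over signs vanishes unless it shares a label with another component.

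Suppose that there are $b$ unbalanced components. Expose the outermost components first, and expose each cluster of components linked by shared labels in a connected order. Then at least $b/2$ non-outermost components meet an earlier one. In each of them, consider the first vertex that carries a label of an earlier component. It is the root or the endpoint of the first edge of a block, because a repeated edge cannot produce the first such coincidence. Hence a free label is restricted to $T$ values, which gains $T/n$. These gains cancel $n^{b/2}$.

Summing over partitions, orders and choices of these vertices bounds the moment by $T^{5T}\le K^{50jm}$. There are at most $e^{4K^2j}$ expressions of size $j$. By Markov's inequality and a union bound, with the stated probability,

$$|f|_\infty\le(K^{51}/2)^j\qquad\text{whenever }1\le j\le3J. \tag{10}$$

*Large expressions.* If $j>3J$, some subexpression has size $j'\in[J,3J]$. Expand it in the even coordinate generators $e$, using (10). If it is odd, write each $e$ as a multiple of $\alpha_0e$, which costs at most $\sqrt n$ and one operation. This writes $f$ as a combination of smaller legal expressions. By induction,

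$$|f|_\infty\le N^{3/2}K^{51}2^{-j'}K^{51j}\le K^{51j}.\qquad∎$$

Let $\|x\|_\star$ be the infimum of $\sum|c_f|\operatorname{weight}(f)$ over representations $x=\sum c_ff$ by even expressions. Let $\|A\|_{(k)}$ be the infimum of $\sum|c|\operatorname{weight}(x)\operatorname{weight}(y)$ over representations $A=\sum c\,xy^*$, where $x,y$ have equal parity and level at most $k$. These tensor norms are nonincreasing in $k$. On the event of Lemma 3, $\|A\|\le\|A\|_{(k)}=\|A^*\|_{(k)}$, and

$$\|AB\|_{(k)}\lesssim\|A\|_{(k)}\|B\|_{(k)},\qquad \|(\Xi\circ A)B\|_{(k)},\ \|B(\Xi\circ A)\|_{(k)}\lesssim\rho\|A\|_{(k)}\|B\|_{(k)}. \tag{11}$$

The second bound is (O2). For the first, consider $xy^*x'y'^*$. If $y,x'$ have equal parity, use (O3). Otherwise write it as $[x(y^*x')/\alpha_k](\alpha_ky')^*$.

We also have

$$\|(\Xi\circ xy^*)z\|_2\lesssim\rho\,\|x\|_\star\|y\|_\star\|z\|_\star\quad\text{with any one }\|\cdot\|_\star\text{ replaced by }\|\cdot\|_2, \tag{12}$$

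and likewise for $(\Xi\circ xy^*)^*z$. To see this, fix two arguments and let $\mathcal A$ be the resulting real-linear map. Since $\langle x',(\Xi\circ xy^*)z\rangle=\langle\Xi\circ x'z^*,xy^*\rangle$, the adjoint of $\mathcal A$ is again of type (O2), with the same fixed arguments. The eigenvalue $\|\mathcal A\|^2$ of $\mathcal A^*\mathcal A$ is at most its operator norm for $\|\cdot\|_\star$, which gives (12).

### C. Proof of Theorem 1

Here $n_3\le K$, so $d\le\dim\mathcal S\le4K^3$. Spectral and Frobenius norms are equivalent up to $O^*(1)$ on tensors of tubal rank $O^*(1)$.

**Step 1: a $d$-dimensional family of starting points.** Let $G_i,G_i'$ be independent real Gaussian tensors of size $n_i\times\hat r\times n_3$ and variance $1/(n_in_3)$. With $\zeta=1/N$, realize

$$X_0=\sqrt s\,(\sqrt{1-\zeta^2}\,G_1+\zeta G_1'),\qquad Y_0^*=\sqrt s\,(\sqrt{1-\zeta^2}\,G_2+\zeta G_2').$$

Let $U_0,V_0$ be the polar factors of $P_M^\perp G_1$ and $Q_M^\perp G_2$. For $u\in T_{U_0V_0^*}$ put

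$$\Lambda_1u=(I-\tfrac12U_0U_0^*)uV_0,\qquad\Lambda_2u=(I-\tfrac12V_0V_0^*)u^*U_0 .$$

Then $(\Lambda_1u)V_0^*+U_0(\Lambda_2u)^*=u$.

The pair $(G_1',G_2')$ is standard Gaussian for the squared norm $n_1\|\cdot\|_F^2+n_2\|\cdot\|_F^2$. Given $G_1,G_2$, decompose it orthogonally as $(\Lambda_1u,\Lambda_2u)+(G_1'',G_2'')$. The two parts are independent, and $u$ has density at most $N^{d/2}$.

Let $\Pi_1$ project slice-wise onto the span of $U_*,G_1,G_1'$. This is also the span of $U_*,G_1,G_1''$, so it does not depend on $u$. Define $\Pi_2$ likewise. By Gaussian tail bounds, with probability $1-O(N^{-11})$ we have $\|u\|_F<1$, the diagonal entries of the slices of $\Pi_i$ are $O^*(1/n_i)$, and

$$\|G_1-U_0\|+\|G_2-V_0\|\lesssim n^{-1/2},\qquad\|G_i''\|\lesssim1 .$$

Fix such $G_i,G_i''$. For $u,u'$ in the open unit ball $\Theta$,

$$Z_0(u)=s\big(U_0V_0^*+O^*(n^{-1/2})\big),\qquad Z_0(u)-Z_0(u')=s\zeta\big(u-u'+O^*(n^{-1/2})\|u-u'\|_F\big). \tag{13}$$

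Apply Lemma 3 using only even generators and the operations (O2), (O3). Include the constant vectors supported on one frequency, and rescaled single-frequency orthonormal bases of the ranges of $\Pi_1,\Pi_2$. Fix $\Omega$ in the resulting event. Only $u$ is now random.

**Step 2: regular iterates.** Put $[A]=\sup_{\|v\|_2\le1}\|Av\|_\star$. Then

$$[AB]\le[A]\,\|B\|,\qquad[A]\lesssim\|A\|_{(0)},\qquad[\Pi_i]\lesssim1 .$$

Expanding a projector $P$ of tubal rank $O^*(1)$ in an orthonormal basis gives $\|AP\|_{(0)}\lesssim[A][P]$.

Let $\nu(Z)=\max([\Pi_1^\perp Z],[\Pi_2^\perp Z^*])$. Call $Z$ *regular* if its slices have rank $\hat r$, $\sigma_{\min}(Z)\ge1/2$, $\|Z-M\|_F\le L$ and $\nu(Z)\le1$.

**Lemma 4.** *If $Z$ is regular, then $\|Z'-Z\|\lesssim h$, $\|\mathcal E(Z)\|_F\le\epsilon$ and $\nu(Z')\le q\nu(Z)+h\epsilon$. If $Z_1,Z_2$ are regular and within distance $\eta$, then $\|\mathcal E(Z_1)-\mathcal E(Z_2)\|_F\le\epsilon\|Z_1-Z_2\|_F$.*

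*Proof.* From $P=\Pi_1P+\Pi_1^\perp ZZ^\dagger$ we get $[P]\lesssim1$. In the same way $[Q],[E],[E^*]\lesssim1$. Since $E=\Pi_1E-\Pi_1^\perp ZQ$, we obtain $\|E\|_{(0)}\lesssim1$. By (11) and (12), $[HQ]+\|H\|\lesssim\rho$. Hence $\|\tilde Z-Z\|\lesssim h$ and

$$[\Pi_1^\perp\tilde Z]\le q\nu(Z)+O^*(h\rho).$$

It follows that $[\tilde P]\lesssim1$, $\|\tilde P-P\|\lesssim h$ and $\|\mathcal E\|\lesssim\rho+h$.

Write $Z'=\tilde Z(Q+B)$ with $B=h\tilde Z^\dagger(E+H)Q^\perp$. Then $\|Q+B\|^2=\|Q+BB^*\|\le1+O^*(h^2)$. Also

$$\Pi_2^\perp Z'^*=q\Pi_2^\perp Z^*\tilde P+h\Pi_2^\perp H^*\tilde P.$$

These two formulas give the bound on $\nu(Z')$.

For the last claim, write $\Delta=Z_1-Z_2=P_1\Delta+P_1^\perp\Delta Q_2$. This is a sum of $O^*(1)$ terms $xy^*$. In each term, one factor has $\star$-norm $O^*(1)$ and the other has Euclidean norm at most $\|\Delta\|$. By (12),

$$\|(H_1-H_2)Q_1\|+\|\tilde P_1(H_1-H_2)\|\lesssim\rho\|\Delta\| .$$

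By Lemma 1, the projectors and pseudo-inverses of $Z$ and $\tilde Z$ change by $O^*(\|\Delta\|)$. So the first two terms of $\mathcal E$ change by $O^*(\rho\|\Delta\|)$. By (9), the third term is $h$ times a sum of products of factors that are bounded and Lipschitz with constants $O^*(1)$. ∎

**Step 3: the family stays near $\mathcal P$ and does not fold.** Let $\Theta_k$ be the set of $u\in\Theta$ with $\|Z_j(u)-M\|_F<La_j$ for all $j\le k$. Since $\|Z_0-M\|_F\le2K^2s$, we have $\Theta_0=\Theta$.

**Lemma 5.** *Let $k\le k_*$ and work in units of $a_k$. For $u\in\Theta_k$, the iterate $Z_k(u)$ is regular and lies within $O^*(\epsilon)$ of some $w_k(u)\in\mathcal P$. For distinct $u,u'\in\Theta_k$, the difference $\Delta=Z_k(u)-Z_k(u')$ is nonzero and*

$$\|\Delta_-\|_F\le(1+kh)\epsilon^{1/3}\|\Delta_+\|_F. \tag{14}$$

*Proof.* Put $t=kh$ and $Z=Z_k(u)$. We prove by induction that

$$\nu(Z)\le2t\epsilon,\qquad\|Z_-\|_F\le(1+3t)\epsilon,\qquad\lambda_{\hat r}(Z_+^{(\omega)})\ge1-(1+t)\eta\ \text{ for all }\omega,$$

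where $\lambda_{\hat r}$ is the $\hat r$-th largest eigenvalue. At $k=0$ this follows from (13) and $\nu(Z_0)=0$.

Given these bounds, let $w=w_k(u)$ retain the top $\hat r$ eigenvalues in each slice of $Z_+$. The Eckart–Young theorem gives $\|Z-w\|_F\le2\|Z_-\|_F$, and $Z$ is regular. By (5) and (7),

$$Z_-'=(q+h\mathcal D_w)Z_-+h\mathcal E_-+O^*(h\epsilon^2).$$

By Lemma 2, $q+h\mathcal D_w$ has norm at most $q+O^*(h^2)$ on $\mathcal S^\perp$. Hence $\|Z_-'\|_F\le q\|Z_-\|_F+2h\epsilon$.

For a unit vector $y$ in the range of a slice of $w$, we have $W(w)y=0$ and $y^*My\ge0$. Hence $y^*Z_+'y\ge q\,y^*wy-O^*(h\epsilon)$. Together with Lemma 4, and after division by $q$, these estimates close the induction.

We prove (14) by induction too, starting from (13). If $\|\Delta\|_F\ge\eta$, the next difference has $\|\Delta'\|_F\ge\eta/2$ and $\|\Delta_-'\|_F\lesssim\epsilon$, which suffices. Otherwise (7) and Lemma 4 give

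$$\Delta'=(q+h\mathcal D_w)\Delta+O^*(h\eta\|\Delta\|_F). \tag{15}$$

Lemma 2 then yields

$$\|\Delta_+'\|_F\ge(q-O^*(h\eta))\|\Delta_+\|_F,\qquad\|\Delta_-'\|_F\le q\|\Delta_-\|_F+O^*(h\eta)\|\Delta_+\|_F.$$

So $\Delta'\ne0$, and the ratio in (14) grows by at most $O^*(h\eta)\le h\epsilon^{1/3}$. ∎

**Step 4: the volume bound.**

**Lemma 6.** *With probability at least $1-N^{-11}$ over $u$, every $k\le k_*$ with $u\in\Theta_k$ satisfies $h\sum_{j<k}\Phi(w_j)\le K^5$.*

*Proof.* The set $\Theta_k$ is open. The map $u\mapsto Z_k(u)$ is smooth on it because the ranks are constant, and it is injective by Lemma 5. Let $\mathrm{Jac}_k$ be its $d$-dimensional Jacobian.

By (7) and (14), the tangent plane of the image at time $j$ is within angle $O^*(\epsilon^{1/3})$ of $T_{w_j}$. By (15) and Lemma 2, one step multiplies its volume by

$$q^d\exp\big(h\Phi(w_j)+O^*(h\epsilon^{1/3})\big).$$

With (13) this gives

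$$\mathrm{Jac}_k\ge(\zeta a_k/2)^d\exp\Big(h\sum_{j<k}\Phi(w_j)-1\Big).$$

We next bound the volume of the image, in units of $a_k$. Take a maximal $\eta$-separated subset of it. By (14), its projection to $\mathcal S$ is $\eta/2$-separated, and this projection lies in a ball of radius $L$. So the subset has at most $(5L/\eta)^{4K^3}\le N^{4K^3}$ points.

Consider the part of the image within distance $\eta$ of one such point. By (7) and (14), projection to the corresponding $T_w$ shrinks distances on this part by a factor of at most two. Its volume is therefore at most $(4\eta)^d\le1$.

The area formula gives $\int_{\Theta_k}\mathrm{Jac}_k\,du\le a_k^dN^{4K^3}$. With the density bound on $u$,

$$\mathbb E\Big[\mathbf 1_{\Theta_k}\exp\Big(h\sum_{j<k}\Phi(w_j)\Big)\Big]\le N^{13K^3}.$$

Markov's inequality and a union bound over $k$ finish the proof. ∎

**Step 5: from volume to error.** Return to the original units. Let $u\in\Theta_k$ satisfy the conclusion of Lemma 6. Summing (5) gives

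$$\frac{Z_k-M}{a_k}=\frac{Z_0-M}{s}-A_k+O^*(\epsilon),\qquad A_k=\sum_{j<k}\frac{hW(w_j)}{a_{j+1}}\succeq0. \tag{16}$$

Fix a slice and take the lower right block of the core. By (13),

$$(w_k)_{22}/a_k+(A_k)_{22}=I+O^*(\epsilon).$$

Both terms on the left are positive semidefinite. Thus $\operatorname{tr}(A_k)_{22}\le2\hat r$ and $(w_k)_{22}\preceq2a_kI$, and the same holds at earlier times. We claim that in each slice, with $W_j=W(w_j)$,

$$\operatorname{tr}W_j\le4a_j\operatorname{tr}W_j\operatorname{tr}w_j^\dagger+2\operatorname{tr}(W_j)_{22}. \tag{17}$$

If the slice of $w_j$ has a positive eigenvalue at most $4a_j$, the first term suffices. Otherwise $P_{w_j}\preceq w_j/(4a_j)$, so $(P_{w_j}^\perp)_{22}\succeq I/2$.

In that case let $B$ be an orthonormal basis of the kernel of $w_j$ in the core. Its lower block $B_2$ has size $\hat r\times r_\omega$ and satisfies $B_2B_2^*\succeq I/2$. This forces $r_\omega=\hat r$ and $B_2^*B_2\succeq I/2$. Since $W_j=BDB^*$ with $D\succeq0$, the second term suffices.

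Sum (17) over $j$ and over the slices. This gives $\|A_k\|_F\le4K^5/q+4K^2$. By (16),

$$\|Z_k-M\|_F\le6K^5a_k\le La_k/2.$$

One step moves the iterate by $O^*(ha_k)$, so $u\in\Theta_{k+1}$. By induction $u\in\Theta_{k_*}$, and Lemma 5 gives (4). ∎

### D. Proof of Theorem 2

**Step 1: coordinates.** Realize the start as

$$X_0=\sqrt s\,(U_*A+P_M^\perp g_1),\qquad Y_0^*=\sqrt s\,(V_*B+Q_M^\perp g_2).$$

Here $A,B,g_1,g_2$ are independent and distributed as $U_*^*G_1$, $V_*^*G_2$, $G_1$, $G_2$ in Section C. Condition on $A$, on $B$, and on the rows of the slices of $g_1,g_2$ up to sign. The remaining signs are as in Section B.

With probability $1-O(N^{-11})$, the entries of the slices of $g_i$ are $O^*(n_i^{-1/2})$, and

$$\|g_i^*g_i-I\|+\|A\|+\|B\|\lesssim n^{-1/2},\qquad\sigma_{\min}(A+B)\ge K^{-2}n^{-1/2}.$$

For the last bound, consider the distance from one row of a slice of $A+B$ to the span of the others. It is the norm of a Gaussian vector with at least $\log N$ real coordinates, each of variance at least $1/(2n)$. So it is below $K^{-1}n^{-1/2}$ with probability at most $(2/K)^{\log N}$. The smallest singular value is at least the smallest such distance divided by $\sqrt r$.

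Define the core by the polar decompositions $P_M^\perp g_1=U_0R_1$ and $Q_M^\perp g_2=V_0R_2$. Let $M_0$ have cores $\operatorname{diag}(\sigma_\omega I,0)$, and put $\Gamma=I+U_*(\Sigma/\sigma_\omega-I)U_*^*$. Then $M=\Gamma M_0$. In this section $W_0$ and $\mathcal D$ are formed with $M_0$.

**Step 2: a reference trajectory.** Put $a(t)=se^{-t}$ and $t_k=-k\log q\le2K$. In the core of each slice, solve

$$\dot z=M_0-z-W_0(z),\qquad z(0)=s\begin{bmatrix}A\\I\end{bmatrix}\begin{bmatrix}B\\I\end{bmatrix}^*.$$

The flow preserves rank, and the core coordinates of $z$ depend neither on $\Omega$ nor on the signs. If $r_\omega=0$, then $z=aI$ and $\mathcal D_z=0$, and we set $\gamma=n^{-1/2}$.

Otherwise let $\tan\phi_l(0)$ be the singular values of $(A+B)/2$, and use its singular vectors as bases. Direct substitution shows that the same equation has a positive semidefinite solution $w$. It is the direct sum of $aI_{\hat r-r_\omega}$ and the blocks

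$$\frac a{\cos\phi_l}\begin{bmatrix}\sin\phi_l\\\cos\phi_l\end{bmatrix}\begin{bmatrix}\sin\phi_l\\\cos\phi_l\end{bmatrix}^*,\qquad\frac d{dt}\log\tan\frac{\phi_l}2=\frac{\sigma_\omega\cos^2\phi_l}a .$$

Put $\gamma=\min_l\tan(\phi_l/2)$. It is increasing, it is less than one, and $\gamma(0)$ equals $n^{-1/2}$ up to factors $O^*(1)$. The angles solve one scalar equation, so their order is preserved, and each ratio $\tan(\phi_l/2)/\gamma$ is nonincreasing. Therefore

$$\phi_l\lesssim\gamma,\qquad\|w^\dagger\|\le1/a,\qquad\|W_0(w)\|/a=\dot\gamma/\gamma .$$

Since $\frac d{dt}[(w-M_0)/a]=-W_0(w)/a$, we also get $\|w-M_0\|\le3Ka$.

Next let $\Delta=(z-w)/a$. Initially $\Delta_+=O^*(1/n)$ and $\Delta_-=O^*(n^{-1/2})$. By (7), $\dot\Delta=\mathcal D_w\Delta+O^*(\|\Delta\|^2)$. In the slice, Lemma 2 and (6) give

$$\|\Delta_-(t)\|_F\le\|\Delta_-(0)\|_F+O^*\Big(\int_0^t\|\Delta\|^2\Big),\qquad\frac{\|\Delta_+(t)\|_F}{\gamma(t)}\lesssim n^{-1/2}+\int_0^t\frac{\|\Delta\|^2}\gamma .$$

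Suppose that $\|\Delta_-\|_F\le\|\Delta_-(0)\|_F+n^{-1/2}$ and $\|\Delta_+\|_F\le n^{-1/3}\gamma$ up to time $t$. The display strictly improves both bounds. By continuity they hold for $t\le2K$, and the display then gives $\|z-w\|\lesssim n^{-1/2}a$.

Set $\alpha_k=\max(\gamma(t_k),n^{-1/2})$. Call a tensor supported on the core *balanced at level $k$* if its coordinates are deterministic, $O^*(1)$ on the diagonal blocks, and $O^*(\alpha_k)$ on the off-diagonal blocks. Products of balanced tensors are balanced. For $t\le t_k$, the explicit form of $w$ and Lemma 1 show that

$$P_z,\quad Q_z,\quad az^\dagger,\quad e=(z-M_0)/a$$

are balanced. Hence so are $\dot e$ and $\ddot e$, which are polynomials in these tensors and their adjoints.

Let $\Psi_{k,j}=(I+h\mathcal D_{z(t_{k-1})})\cdots(I+h\mathcal D_{z(t_j)})$. In each slice,

$$\|\Psi_{k,j}\|\lesssim\alpha_k/\alpha_j,\qquad\|(\Psi_{k,j}-I)\Delta\|_F\lesssim\alpha_k\|\Delta\|_F\ \text{ if the core blocks }\Delta_{12},\Delta_{21}\text{ vanish}. \tag{18}$$

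Indeed, $\dot\gamma/\gamma=\|W_0(w)\|/a$ is $O^*(1)$-Lipschitz in $t$. So by (6), the $i$-th factor has norm at most $(1+O^*(h\epsilon))\gamma(t_{i+1})/\gamma(t_i)$. This proves the first bound.

For the second, note that at time $t_i$ both $P_z$ and $Q_z$ are within $O^*(\alpha_i)$ of $\operatorname{diag}(0,I)$. Since $e$ is balanced, $\|\mathcal N\|\lesssim\alpha_i$. Also $\mathcal H\Delta$ depends only on $\Delta_{12}$ and $\Delta_{21}$, up to $O^*(\alpha_i)\|\Delta\|_F$. Now use $\Psi_{k,j}-I=\sum_{i=j}^{k-1}h\Psi_{k,i+1}\mathcal D_{z(t_i)}$.

**Step 3: the propagator in the norms of Section B.** Apply Lemma 3 with these $\alpha_k$. After rescaling by $O^*(1)$, the columns of $U_*,V_*$, padded by zeros, are even generators, and those of $g_1,g_2$ are odd generators.

We also include the constant vector $\mathbf 1$ with unit slices, and $c\mathbf 1/\max|c|$ for each deterministic multiplier $c$ used below. There are $O^*(k_*^2)$ of these. Multiplication by such a $c$ is an instance of (O3), so it preserves parity and multiplies weights by $O^*(\max|c|)$.

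By (O4) and (O1), the columns of $P_M^\perp g_1$ are odd combinations of level zero and total weight $O^*(1)$. Consider

$$R_1^2-I=(g_1^*g_1-I)-(g_1^*U_*)(U_*^*g_1).$$

Multiplication by any of its entries multiplies weights by $O^*(n^{-1/2})$. This holds because the first term is deterministic, and by (O4) and $\alpha_0\lesssim n^{-1/2}$ for the second. By the binomial series, the same is true of $R_1^{\pm1}-I$, and likewise of $R_2^{\pm1}-I$.

Thus the columns of $U_0,V_0$ are odd combinations of level zero and weight $O^*(1)$. Using (O1) on the off-diagonal blocks, each balanced tensor that we use at level $k$ has $\|\cdot\|_{(k)}\lesssim1$. We claim that

$$\|\Psi_{k,j}\Delta\|_{(k)}\lesssim\|\Delta\|_{(j)}. \tag{19}$$

It suffices to treat multiples of $\Delta=xy^*$, with $x,y$ of equal parity and level at most $j$. On the core, $\Psi_{k,j}-I$ is a real-linear map with deterministic coefficients. On the two blocks joining the core to its complement, it is multiplication by a deterministic core matrix. On the remaining block it is zero.

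So $(\Psi_{k,j}-I)\Delta$ is a sum of $O^*(1)$ outer products, formed from $x$, $y$, the core basis vectors and their inner products. By (18), each has a deterministic coefficient $O^*(\alpha_k)$, with one exception. The terms containing an off-diagonal core coordinate $(b^*x)(y^*b')$, or its conjugate, have coefficients $O^*(\alpha_k/\alpha_j)$.

In those terms $b$ and $b'$ have different parities. Hence one of the two inner products pairs different parities, and it absorbs $1/\alpha_j$ by (O4). In every term, the remaining factor $\alpha_k$ can match the parities of the outer product by (O1). This proves (19).

**Step 4: tracking the reference.** Write $Z_k=\Gamma(z(t_k)+a_k\Delta_k)$. The bounds on $R_i-I$ and $\|\Gamma^{\pm1}-I\|_{(0)}\lesssim\epsilon$ give $\|\Delta_0\|_{(0)}\lesssim\epsilon$.

Suppose that $\|\Delta_j\|_{(j)}\le\epsilon^{2/3}$ for all $j\le k$. Work in units of $a_k$ and in the norm $\|\cdot\|_{(k+1)}$. By (11), Lemma 1 applies at $z=z(t_k)$. The formulas (8), with $\Gamma S$ in place of $S$, show that $\Gamma$ changes the projectors and the pseudo-inverse by $O^*(\epsilon)$. Also $M-Z_k=-\Gamma(e+\Delta_k)$ has norm $O^*(1)$. Hence

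$$\Gamma^{-1}W(Z_k)=W_0(z)-\mathcal D_z\Delta_k+O^*(\epsilon).$$

By (11), $\tilde Z_k-Z_k=O^*(h)$. Lemma 1 at $Z_k$ then gives $\tilde P-P=O^*(h)$, and so $\mathcal E(Z_k)=O^*(\rho+h)$. Since $\ddot e$ is balanced, $e(t_{k+1})-e(t_k)=-hW_0(z)+O^*(h^2)$. Substituting in (5) yields

$$\Delta_{k+1}=(I+h\mathcal D_{z(t_k)})\Delta_k+hf_k,\qquad\|f_k\|_{(k+1)}\lesssim\epsilon .$$

Therefore $\Delta_{k+1}=\Psi_{k+1,0}\Delta_0+h\sum_{j\le k}\Psi_{k+1,j+1}f_j$. By (19), its norm is $O^*(\epsilon)\le\epsilon^{2/3}$, which closes the induction.

Finally, $\|z-w\|\lesssim n^{-1/2}a$, $\|w-M_0\|\le3Ka$ and $\sigma_{\min}(w)\ge a$. Together with the bound on $\Delta_k$, these give (4). ∎

### E. Proof of Theorem 3

Work on the event constructed in Section C or D. Put $R=\sum_\omega r_\omega$ and $\sigma=\sigma_{\min}(M)$.

*The cut is correct.* Consider $k\le k_*$, up to the first cut. By (4) and Weyl's inequality, $|\sigma_l(Z_k)-\sigma_l(M)|\le La_k\le2L\sigma_{\min}(Z_k)$. For $l\ne R$ we have $\sigma_l(M)\le\kappa\sigma_{l+1}(M)$, so

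$$\sigma_l(Z_k)/\sigma_{l+1}(Z_k)\le5L\kappa<\tau .$$

The rule can therefore act only at $l=R$. If it acts, then $\sigma+La_k\ge\tau a_k/2$, which gives $a_k\le3\sigma N^{-3}$.

At $k=k_*$, the assumption on $K$ gives $La_k\le\sigma/(2\tau)$. If $R<\hat rn_3$, the $R$-th quotient would then be at least $\tau$, so the rule acts by time $k_*$. By Weyl's inequality it leaves exactly $r_\omega$ components in slice $\omega$. If $R=\hat rn_3$, no cut is needed, and we take $k=k_*$.

In both cases we reach an iterate $Z$ with the multi-rank of $M$, whose error $\Delta=Z-M$ satisfies

$$\|\Delta\|_F\le2\sqrt N\,La_k\le Na_k\le3\sigma N^{-2}.$$

*Local convergence.* Let $\mathcal T\Delta=\Delta-P_M^\perp\Delta Q_M^\perp$. At such an iterate, $Q$ and $\tilde P$ are within $O(N^{-2})$ of $Q_M$ and $P_M$. Also $\|\Delta-\mathcal T\Delta\|_F=O(N^{-2})\|\Delta\|_F$. Hence

$$\Delta'=\Delta-\lambda(P_\Omega\Delta)Q-\lambda\tilde P(P_\Omega\Delta)Q^\perp=q\mathcal T\Delta-h\mathcal T(\Xi\circ\mathcal T\Delta)+O(N^{-2}\|\Delta\|_F).$$

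The columns of $U_*,V_*$ have $\star$-norm $O^*(1)$. Expanding both copies of $\mathcal T$ in these columns and using (12) gives $\|\mathcal T(\Xi\circ\mathcal T\Delta)\|_F\lesssim\rho\|\Delta\|_F$. Since $h\ge1/N$,

$$\|\Delta'\|_F\le(1-0.9h)\|\Delta\|_F .$$

The argument repeats at every later step. All later quotients are at most $3\kappa<\tau$, so there is no further cut. Together with (4), this proves the theorem. ∎

## References

[1] P. Zhou, C. Lu, Z. Lin, and C. Zhang, "Tensor factorization for low-rank tensor completion," *IEEE Trans. Image Processing*, 2018.

[2] M. Kilmer and C. Martin, "Factorization strategies for third-order tensors," *Linear Algebra Appl.*, 2011.

[3] Z. Zhang, G. Ely, S. Aeron, N. Hao, and M. Kilmer, "Novel methods for multilinear data completion and de-noising based on tensor-SVD," *CVPR*, 2014.

[4] Z. Zhang and S. Aeron, "Exact tensor completion using t-SVD," arXiv:1502.04689.

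[5] C. Lu, J. Feng, Z. Lin, and S. Yan, "Exact low tubal rank tensor recovery from Gaussian measurements," arXiv:1806.02511.

[6] Z. Wen, W. Yin, and Y. Zhang, "Solving a low-rank factorization model for matrix completion by a nonlinear successive over-relaxation algorithm," *Math. Program. Comput.*, 2012.

[7] X.-Y. Liu, S. Aeron, V. Aggarwal, and X. Wang, "Low-tubal-rank tensor completion using alternating minimization," arXiv:1610.01690.

[8] C. Ma, K. Wang, Y. Chi, and Y. Chen, "Implicit regularization in nonconvex statistical estimation," *Found. Comput. Math.*, 2020.

[9] J.-F. Cai, X. Lu, and J. You, "Near-optimal nonconvex matrix completion," arXiv:2609.17048.

[10] E. Hariri, "Optimal sampling and nonconvex recovery for matrix completion," arXiv:2612.47139.

[11] D. Kim and H. W. Chung, "Rank-1 matrix completion with gradient descent and small random initialization," *NeurIPS*, 2023.

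[12] J. Ma and S. Fattahi, "Convergence of gradient descent with small initialization for unregularized matrix completion," arXiv:2402.06756.

[13] R. Ge, C. Jin, and Y. Zheng, "No spurious local minima in nonconvex low rank problems: A unified geometric analysis," arXiv:1704.00708.

[14] T. Y. Hou, Z. Li, and Z. Zhang, "Fast global convergence for low-rank matrix recovery via Riemannian gradient descent with random initialization," arXiv:2012.15467.

[15] T. Ye and S. S. Du, "Global convergence of gradient descent for asymmetric low-rank matrix factorization," arXiv:2106.14289.

[16] X. Jia, H. Wang, J. Peng, X. Feng, and D. Meng, "Preconditioning matters: Fast global convergence of non-convex matrix factorization via scaled gradient descent," *NeurIPS*, 2023.

[17] S. Karnik, A. Veselovska, M. Iwen, and F. Krahmer, "Implicit regularization for tubal tensor factorizations via gradient descent," *ICML*, 2025.

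[18] Z. Liu, H. Geng, X. Wang, Y. Tang, Z. Han, and Y. Wang, "The power of small initialization in noisy low-tubal-rank tensor recovery," arXiv:2603.02729.

[19] E. Agyei-Kodie, L. Huang, S. Li, and X. Liang, "Strict-saddle landscapes and multi-rank geometry in low-tubal-rank tensor sensing," arXiv:2609.37865.

[20] E. Candès and T. Tao, "The power of convex relaxation: Near-optimal matrix completion," *IEEE Trans. Information Theory*, 2010.

[21] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, 2015.

[22] Y. Chen, Y. Chi, J. Fan, and C. Ma, "Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval," *Math. Program.*, 2019.

[23] R. Bowen and D. Ruelle, "The ergodic theory of Axiom A flows," *Invent. Math.*, 1975.
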